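\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Sat}{\mathbb{S}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\DA}{\mathrm{D}(\mathrm{A})}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
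\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lead}{\rightsquigarrow}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Sharp Fourier forcing for CBFeD equations]{The sharp condition on Fourier forcing for approximate controllability and irreducibility of the critical and supercritical convective Brinkman-Forchheimer extended Darcy equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman-Forchheimer equations, approximate controllability, irreducibility, degenerate noise, Galerkin approximation}
\subjclass[2020]{93B05, 60H15, 35Q35, 76S05}

\begin{abstract}
We study the convective Brinkman-Forchheimer extended Darcy (CBFeD) system
\[
\partial_t y-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y+\nabla p=f+u,\qquad \nabla\cdot y=0,
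\]
on $\T^d$, $d\in\{2,3\}$, where $\mu,\alpha,\beta>0$, $\gamma\in\R$, $1\le q<r$, and either $r>3$, or $r=3$ and $2\beta\mu>1$. Gautam and Mohan proved approximate controllability and irreducibility in the energy space when the control or the noise $u$ acts in every direction. We determine how far this hypothesis can be weakened when $u$ acts on a translation-invariant subspace: both properties hold if and only if the forced wave vectors generate $\Z^d$. In this class the least possible number of scalar controls, or of Brownian motions, is therefore $2d$. The extremal examples force only fields that change sign under a half-period shift. For such forcing the leading nonlinearity generates only half of the Fourier modes, and we prove that no Fourier-Galerkin approximation is approximately controllable or irreducible. We also show that, starting from rest with $f=0$, a large amplitude $R$ in the other half has quadratic control cost at least of order $R^{r+1+r(r-3)/2}$.
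\end{abstract}

\maketitle

\section{Introduction}

The drag that a porous medium exerts on a fluid is proportional to the velocity only when the flow is slow. Models descending from the laws of Darcy, Brinkman and Forchheimer describe faster flows by adding powers of the velocity to the Navier-Stokes equations (NSE). These powers dissipate energy, and they also couple the Fourier modes. When a flow is stirred at a few wave vectors only, the two effects compete: the coupling spreads the forcing, while the dissipation may keep some modes from ever becoming large. This article determines the sets of wave vectors from which all states can be approached.

\subsection{The model}
On $\T^d=(\R/2\pi\Z)^d$, $d\in\{2,3\}$, we consider the convective Brinkman-Forchheimer extended Darcy (CBFeD) equations
\begin{equation}\label{model}
\left\{
\begin{aligned}
\partial_t y-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y+\nabla p&=f+u,\\
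\nabla\cdot y=0,\qquad y(0)&=y_0 .
\end{aligned}
\right.
\end{equation}
Here $y$ is the velocity, $p$ is the pressure, $f$ is a given force, and $u$ is a control or a Gaussian noise that is white in time. The velocity need not have mean zero. Throughout the paper we assume, as in \cite{GM}, that
\begin{equation}\label{range}
\mu,\alpha,\beta>0,\quad \gamma\in\R,\quad 1\le q<r,\qquad\text{and either } r>3,\ \text{ or } r=3 \text{ and } 2\beta\mu>1 .
\end{equation}

\subsection{Literature review}
For the well-posedness of \eqref{model} and of its stochastic version, see \cite{MTT,HR,M1,GM}.

\subsubsection{The control problem}
Gautam and Mohan \cite{GM} proved that \eqref{model} is approximately controllable by controls ranging over a dense subspace of the energy space. For the NSE, control by a few Fourier modes goes back to Agrachev and Sarychev \cite{AS1,AS2} in two dimensions and to Shirikyan \cite{Sh} in three. In two dimensions the nonzero forced wave vectors must generate $\Z^2$ and must not all have the same length, which is the condition of Hairer and Mattingly \cite{HM}. In three dimensions, with both polarizations of each mode forced, they must generate $\Z^3$ \cite{N1}. The same mechanism controls Galerkin approximations of the NSE \cite{AS1,Ro}. Finite-dimensional controls that are localized in space, and hence not translation invariant, were recently constructed for the NSE in \cite{BDP2}.

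When the leading nonlinearity has odd degree, the criteria known to us require that this term alone generate a dense subspace from the controlled directions. See Glatt-Holtz, Herzog and Mattingly \cite{GHM}, Nersesyan \cite{N2}, Buffe, Duca and Parada \cite{BDP1}, and Liu and Lu \cite{LL}. The last paper characterizes this density property by a lattice condition for the cubic wave equation.

\subsubsection{Irreducibility}
The transition semigroup of the stochastic CBFeD system is shown to be irreducible in \cite[Theorem 5.1]{GM}, for noise that is non-degenerate and takes values in $H^1$. For $\gamma=0$, Kinra and Mohan \cite{KM} proved a support theorem, and Mohan \cite{M2} obtained an asymptotic form of irreducibility for a class of degenerate noises. R\"ockner and Zhang \cite{RZ} proved ergodicity of the related tamed NSE with degenerate noise, and noted that their method does not give an optimal result of the kind found in \cite{HM}.

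\subsection{Difficulties, novelties and approaches}
Let $\UU$ be a closed translation-invariant subspace of the energy space $\HH$. It may have finite or infinite dimension, and its modes may have any polarization. Let $\K$ be the set of its wave vectors. Under \eqref{range} we prove the following.
\begin{enumerate}
\item[(i)] Fix any time, initial state and force $f$. The states reached by $\UU$-valued controls are dense in $\HH$ if and only if $\K$ generates $\Z^d$ (Theorem \ref{thm:control}). The same condition is equivalent to irreducibility for every trace-class covariance with kernel $\UU^\perp$ (Theorem \ref{thm:irr}). The setting of \cite{GM} is $\UU=\HH$.
\item[(ii)] The smallest translation-invariant spaces with these properties have dimension $2d$. For $d=2$ the first non-constant Stokes eigenspace is one of them, although it is invariant for the NSE (Example \ref{ex}).
\item[(iii)] Every such smallest space consists of fields that are \emph{odd}, meaning that they change sign under a fixed half-period shift. For odd forcing, no Fourier-Galerkin approximation is approximately controllable or irreducible. Moreover, if $y_0=0$ and $f=0$, an even component of large size $R$ has quadratic cost at least of order $R^{r+1+r(r-3)/2}$ (Theorem \ref{thm:lower}). With $\UU=\HH$, the cost of reaching $R$ times a smooth field is $O(R^{r+1})$.
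\end{enumerate}

Odd forcing is the main difficulty. The leading term $|y|^{r-1}y$ maps odd fields to odd fields, so the density criteria above fail. Only convection can feed the even part $w$ of the velocity. But an odd field of amplitude $\lambda$ produces a force of order $\lambda^2$ on $w$, together with a drag of order $\lambda^{r-1}w$. In any fixed finite dimension the drag wins as soon as $w$ is large. The system in Example \ref{ex} is thus an irreducible stochastic PDE none of whose Fourier-Galerkin approximations is irreducible, and the proof has to use arbitrarily fine scales.

Our approach is to steer with the drag. We concentrate it on thin parallel layers, which act as vanes, and obtain in the limit an arbitrary even nonnegative matrix of drag coefficients. With such vanes, a flow depending on one coordinate can be turned into any other with no loss of energy. We turn it into a shear flow with a small, rapidly oscillating ripple. On the ripple the velocity is small but its gradient is not, so convection supplies energy at any prescribed rate while the drag removes almost none. The energy is then stored in a uniform flow, from which the vanes produce the target.

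Several tools are borrowed. Convexification and the extraction of the leading nonlinearity by scaling (Lemmas \ref{lem:relax} and \ref{lem:lead}) are ideas of \cite{JK,AS1,Sh,GHM}. Laminates with oscillating correctors come from homogenization theory \cite{Ta}, and plane waves with a prescribed Reynolds stress are familiar from \cite{DS}. As in \cite{GM}, all stability estimates come from monotonicity.

\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes the notation and the basic estimates. Section \ref{sec:control} treats approximate controllability, and Section \ref{sec:irr} treats irreducibility. The two obstructions for odd forcing are proved in Section \ref{sec:lower}.

\section{Functional Settings and Preliminaries}\label{sec:prelim}

\subsection{Function spaces}
The torus carries Lebesgue measure normalized to have mass one, and $\int$ without limits denotes the integral over $\T^d$. Let $\HH$, $\V$ and $\DA$ be the spaces of real divergence-free fields in $L^2$, $H^1$ and $H^2$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $\langle\cdot,\cdot\rangle$ for the pairing of $\V\cap L^{r+1}$ with its dual. The canonical basis of $\R^d$ is $e_1,\dots,e_d$, and $\tau_ay=y(\cdot+a)$.

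For $k\in\Z^d$, let $\pi_k$ be the orthogonal projection of $\CC^d$ onto $k^\perp=\{b:b\cdot k=0\}$. In particular $\pi_0=\I$. The Leray projection $\PP$ multiplies the Fourier coefficient $\hat y(k)$ by $\pi_k$. For a closed translation-invariant subspace $\UU\subset\HH$, put
\[
\UU_k=\{b\in k^\perp: b\,\ee^{ik\cdot x}\in\UU+i\UU\},\qquad \K=\K(\UU)=\{k\in\Z^d:\UU_k\ne\{0\}\}.
\]
Averaging translates against characters shows that a field $y\in\HH$ lies in $\UU$ if and only if $\hat y(k)\in\UU_k$ for all $k$. Hence trigonometric polynomials are dense in $\UU$, and $\dim\UU=\sum_k\dim_\CC\UU_k$.

Let $\Lambda\subset\Z^d$ be a subgroup of index two. Then $2\Z^d\subset\Lambda$, and there is $a_*\in\{0,\pi\}^d$ such that $\ee^{ik\cdot a_*}$ equals $1$ on $\Lambda$ and $-1$ off $\Lambda$. Once $\Lambda$ is fixed, we call a function \emph{even} if $\tau_{a_*}y=y$ and \emph{odd} if $\tau_{a_*}y=-y$. The corresponding orthogonal decomposition is written $\HH=\HH_+\oplus\HH_-$, $y=y_++y_-$.

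\subsection{Linear, bilinear and nonlinear operators}
Put $\A y=-\Delta y$ and $\B(y)=\PP[(y\cdot\nabla)y]$. For $a\in\R^d$ let
\[
F(a)=|a|^{r-1}a,\qquad G(a)=\beta F(a)+\gamma|a|^{q-1}a,
\]
so that $DF(a)=|a|^{r-1}\I+(r-1)|a|^{r-3}a\otimes a$. The operator
\[
\Gamma(y)=\mu\A y+\alpha y+\B(y)+\PP G(y)
\]
commutes with translations and is continuous from $\DA$ to $\HH$. For $y_0\in\HH$ and $g\in L^2(0,T;\V')$, the problem
\begin{equation}\label{abs}
y'+\Gamma(y)=g,\qquad y(0)=y_0,
\end{equation}
has a unique solution in $C([0,T];\HH)\cap L^2(0,T;\V)\cap L^{r+1}(0,T;L^{r+1})$. At each time it is the weak limit of its Galerkin approximations. If a trace-class additive noise is included, there is a pathwise unique probabilistically strong solution with paths in the same class and with $\mathbb E\sup_t\|y(t)\|^2<\infty$. The energy identity, or It\^o's formula for $\|\cdot\|^2$, applies to solutions and to their differences. For these facts see \cite[Theorem 4.4]{GM} and \cite{M1}; non-degeneracy of the noise plays no role in them.

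The next result is a quantitative form of the quasi-accretivity used in \cite{GM}.

\begin{proposition}\label{prop:mono}
There are $c_0,\kappa,C>0$ such that, for $y,z\in\V\cap L^{r+1}$ and $w=y-z$,
\begin{equation}\label{mono}
\langle\Gamma(y)-\Gamma(z),w\rangle+\kappa\|w\|^2\ge c_0\|w\|_\V^2+c_0\int\big(|y|^{r-1}+|z|^{r-1}\big)|w|^2 .
\end{equation}
If $y$ and $z$ solve \eqref{abs} with right-hand sides $g$ and $\tilde g$, then
\begin{align}
\|y(t)-z(t)\|&\le \ee^{\kappa t}\big(\|y(0)-z(0)\|+\|g-\tilde g\|_{L^1(0,t;\HH)}\big),\label{stab1}\\
\|y(t)-z(t)\|&\le \ee^{\kappa t}\big(\|y(0)-z(0)\|+C\|g-\tilde g\|_{L^2(0,t;\V')}\big).\label{stab2}
\end{align}
\end{proposition}

\begin{proof}
For $a,b\in\R^d$ put $\sigma=\frac12(|a|^{r-1}+|b|^{r-1})$. Then
\[
(F(a)-F(b))\cdot(a-b)=\sigma|a-b|^2+\tfrac12\big(|a|^{r-1}-|b|^{r-1}\big)\big(|a|^2-|b|^2\big)\ge\sigma|a-b|^2 .
\]
Since $1\le q<r$, it follows that for every $\delta>0$
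\begin{equation}\label{pointwise}
(G(a)-G(b))\cdot(a-b)\ge\big((\beta-\delta)\sigma-C_\delta\big)|a-b|^2 .
\end{equation}
Take $a=y(x)$, $b=z(x)$ and $m=(y+z)/2$. Then $|m|^{r-1}\le\sigma$, and
\[
|\langle\B(y)-\B(z),w\rangle|=\Big|\int (w\cdot\nabla)w\cdot m\Big|\le\frac\mu2\|\nabla w\|^2+\frac1{2\mu}\int\sigma^{\frac2{r-1}}|w|^2 .
\]
By \eqref{range} we have $\frac1{2\mu}\sigma^{2/(r-1)}\le(\beta-2\delta)\sigma+C$ for small $\delta$, which proves \eqref{mono}. The other two estimates follow from the energy identity and Gronwall's inequality.
\end{proof}

\subsection{Oscillating fields}
Let $\nu\in\R^d$ be a unit vector. Every coset of $2\Z^d$ contains a sequence $k_n$ such that
\begin{equation}\label{kn}
|k_n|\to\infty,\qquad \sup_n|k_n\cdot\nu|<\infty .
\end{equation}
Indeed, take points of the coset at bounded distance from a line orthogonal to $\nu$.

\begin{lemma}\label{lem:osc}
\textup{(i)} Assume \eqref{kn}, let $\psi\in C^\infty(\T^d;\CC)$, and put $h_n=\PP[\re(\psi \ee^{ik_n\cdot x})\nu]$. Then $h_n$ and $(h_n\cdot\nabla)h_n$ are uniformly bounded. For every continuous function $\Psi$ on $\T^d\times\R^d$,
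\[
\Psi(x,h_n(x))\rightharpoonup\frac1{2\pi}\int_0^{2\pi}\Psi\big(x,|\psi(x)|\nu\cos\theta\big)\dd\theta\quad\text{weakly-$*$ in }L^\infty .
\]
\textup{(ii)} Let $\xi\in\Z^d\setminus\{0\}$, let $\chi$ be a smooth $2\pi$-periodic function of mean zero, and let $g\in L^2(\T^d;\R^d)$. Then $\|\PP[\chi(n\xi\cdot x)g]-\chi(n\xi\cdot x)\pi_\xi g\|\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
(i) Write $h_n=\phi_n\nu+\zeta_n$ with $\phi_n=\re(\psi \ee^{ik_n\cdot x})$. For $j\in\Z^d$ we have
\[
|k_n+j|\,|\nu-\pi_{k_n+j}\nu|=|(k_n+j)\cdot\nu|\le C+|j| .
\]
As $\hat\psi(j)$ decays rapidly, $\|\zeta_n\|_\infty=O(|k_n|^{-1})$ and $\|\nabla\zeta_n\|_\infty=O(1)$. Also $\nu\cdot\nabla\phi_n=O(1)$ and $\nabla\phi_n=O(|k_n|)$. These estimates give the two bounds. For the limit, approximate the function $(x,\theta)\mapsto\Psi(x,\re(\psi(x)\ee^{i\theta})\nu)$ uniformly by trigonometric polynomials and use the Riemann-Lebesgue lemma.

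(ii) By linearity and density we may take $\chi(\theta)=\ee^{ij\theta}$ with $j\ne0$, and $g=b\,\ee^{ik\cdot x}$. The claim is then that $\pi_{k+nj\xi}b\to\pi_\xi b$, which is clear.
\end{proof}

\section{Approximate controllability}\label{sec:control}

From now on $\UU\subset\HH$ is a closed translation-invariant subspace and $\K=\K(\UU)$. The controlled system is
\begin{equation}\label{ctrl}
y'+\Gamma(y)=f+u,\qquad y(0)=y_0,\qquad u\in L^2(0,T;\UU).
\end{equation}

\begin{theorem}\label{thm:control}
Assume \eqref{range}, and fix $T>0$, $y_0\in\HH$ and $f\in L^2(0,T;\V')$. The final states $y(T)$ of \eqref{ctrl} are dense in $\HH$ if and only if $\K$ generates the group $\Z^d$.
\end{theorem}

\begin{example}\label{ex}
A generating set $\K$ contains $d$ independent vectors and their negatives, so $\dim\UU\ge2d$. Equality holds for
\[
\UU=\operatorname{span}\{e_{j+1}\cos x_j,\ e_{j+1}\sin x_j:1\le j\le d\},\qquad e_{d+1}=e_1 .
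\]
In every case of equality, $\K$ consists of a basis of $\Z^d$ and its negatives. Then $\UU\subset\HH_-$, where $\Lambda$ is the set of vectors whose coordinates in that basis have even sum.

Next let $d=2$ and let $\UU$ be the eigenspace of $\A$ for an eigenvalue $n\ge1$. The group generated by $\K$ is an ideal of $\Z[i]$. It is the whole ring exactly when every prime factor of $n$ is congruent to $1$ modulo $4$. Indeed, in that case $n=z\bar z$ with $z$ and $\bar z$ coprime, and otherwise $1+i$ or a prime congruent to $3$ divides every element of $\K$.
\end{example}

Sufficiency is proved in the next three subsections, where $f=0$ and $\K$ generates $\Z^d$.

\subsection{Fast transitions}
Let $\Phi_t(w,u)$ be the solution at time $t$ with initial state $w$ and control $u$. Define
\[
\rho(w,z)=\inf\sum_{i=1}^n\big(t_i+\|\Phi_{t_i}(w_{i-1},u_i)-w_i\|\big),
\]
where the infimum is over all finite chains $w=w_0,\dots,w_n=z$ in $\HH$, times $t_i\ge0$ and controls $u_i\in L^2(0,t_i;\UU)$. The function $\rho$ satisfies the triangle inequality and $\rho(w,z)\le\|w-z\|$, so it is $1$-Lipschitz in each variable. We write $w\lead z$ if $\rho(w,z)=0$. This relation is transitive and closed in $\HH\times\HH$. Concatenating the controls of a chain and using \eqref{stab1}, we obtain
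\begin{equation}\label{meaning}
w\lead z\quad\Longrightarrow\quad \Phi_{t_n}(w,u_n)\to z\ \text{ for some } t_n\to0 \text{ and } u_n\in L^2(0,t_n;\UU).
\end{equation}

Put
\[
\rho_w(v)=\limsup_{t\downarrow0}\frac{\rho(w,w+tv)}{t},\qquad
\Sat=\{h\in\HH: w\lead w+sh\ \text{ for all } w\in\HH,\ s\in\R\}.
\]
The function $\rho_w$ is positively homogeneous and $1$-Lipschitz on $\HH$. The set $\Sat$ is a closed subspace, and it is translation invariant because $\rho$ is. For $w\in\DA$, let $\mathcal F(w)$ be the closed convex hull in $\HH$ of
\[
\{-\Gamma(w+h):h\in\Sat\cap\DA\}.
\]
Being closed and convex, $\mathcal F(w)$ is weakly closed.

\begin{lemma}\label{lem:relax}
\textup{(i)} If $w\in C^1([0,s];\HH)$ and $\rho_{w(t)}(w'(t))\le\eps$ for all $t$, then $\rho(w(0),w(s))\le s\eps$.

\textup{(ii)} If $w\in\DA$ and $v\in\mathcal F(w)$, then $\rho_w(v)\le1$.
\end{lemma}

\begin{proof}
(i) By the triangle inequality, the continuous function $t\mapsto\rho(w(0),w(t))$ has upper right Dini derivative at most $\eps$ at every point.

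(ii) We may assume that $v=-\sum_{j=1}^n\theta_j\Gamma(w+h_j)$ is a finite convex combination. Choose $v_j\in\DA$ with $\|v_j+\Gamma(w+h_j)\|<\eps$, and put $w_0=w$ and $w_j=w_{j-1}+t\theta_jv_j$. The path
\[
z(s)=w_{j-1}+h_j+sv_j,\qquad 0\le s\le t\theta_j,
\]
stays within $O(t)$ of $w+h_j$ in $\DA$. Hence $\|z'+\Gamma(z)\|\le2\eps$ for small $t$. Compare $z$ with the uncontrolled solution starting from $z(0)$. By \eqref{stab1}, and since $h_j\in\Sat$,
\[
\rho(w_{j-1},w_j)=\rho(w_{j-1}+h_j,w_j+h_j)\le t\theta_j(1+2\eps\ee^{\kappa t}).
\]
Summing over $j$ and using $\|w_n-w-tv\|\le t\eps$, we get $\rho_w(v)\le1+3\eps$.
\end{proof}

\subsection{Directions generated by the damping}

\begin{lemma}\label{lem:lead}
We have $\UU\subset\Sat$. If $h\in\Sat\cap\DA$, then the matrix field $M=DF(h)$ satisfies
\begin{equation}\label{shift}
\pi_{l+j}\hat M(j)\,\Sat_l\subset\Sat_{l+j}\qquad\text{for all } l,j\in\Z^d .
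\end{equation}
\end{lemma}

\begin{proof}
Let $w\in\DA$ and $h\in\UU\cap\DA$. Comparing the solution for the control $h/t$ with the path $s\mapsto w+sh/t$ on $[0,t]$ gives $\rho(w,w+h)=O(t)$. Thus $w\lead w+h$, and $\UU\subset\Sat$ by density.

Now let $h\in\Sat\cap\DA$. Since $r>\max\{2,q\}$, we have $\lambda^{-r}\Gamma(w\pm\lambda h)\to\pm\beta\PP F(h)$ in $\HH$ as $\lambda\to\infty$. Lemma \ref{lem:relax}(ii) gives $\rho_w(\pm\PP F(h))=0$ for all $w\in\DA$. If $v\in\DA$ is within $\eps$ of $\pm\PP F(h)$, then $\rho(w,w+sv)\le s\eps$ for $s>0$, by Lemma \ref{lem:relax}(i). Letting $\eps\to0$ shows that $\PP F(h)\in\Sat$.

For $g\in\Sat\cap\DA$, differentiating $\PP F(h+sg)\in\Sat$ at $s=0$ gives $\PP(Mg)\in\Sat$. Apply this to the real and imaginary parts of $b\,\ee^{il\cdot x}$, $b\in\Sat_l$, and take the Fourier coefficient at $l+j$.
\end{proof}

\begin{proposition}\label{prop:sat}
Either $\Sat=\HH$, or $\Sat\supset\HH_-$ for some subgroup $\Lambda$ of index two.
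\end{proposition}

\begin{proof}
Call $k\ne0$ \emph{real} if $\Sat_k$ contains a real unit vector $\nu$, and call such a $\nu$ a polarization of $k$. Put $M_\nu=\I+(r-1)\nu\otimes\nu$.

\smallskip\noindent
\textbf{Step 1.} \emph{Plane waves.} Let $k$ be real with polarization $\nu$. Then $h=\nu\cos(k\cdot x)\in\Sat$ and $DF(h)=|\cos(k\cdot x)|^{r-1}M_\nu$. The Fourier coefficients of $|\cos\theta|^{r-1}$ at $0$ and $\pm2$ are positive, because it is a nonnegative, strictly increasing function of $\cos2\theta$. So \eqref{shift} gives
\begin{equation}\label{moves}
\pi_lM_\nu\Sat_l\subset\Sat_l,\qquad \pi_{l\pm2k}M_\nu\Sat_l\subset\Sat_{l\pm2k}.
\end{equation}
The kernel of $\pi_{l\pm2k}M_\nu$ is spanned by $M_\nu^{-1}(l\pm2k)$. Since $M_\nu k=k$, the scalar product of this vector with $l$ is at least $|l|^2/r\pm2\,l\cdot k$. When that number is positive, the map is injective on $l^\perp$. Therefore, for $l\neq0$,
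\begin{equation}\label{dim}
\dim\Sat_{l\pm2k}\ge\dim\Sat_l\qquad\text{if }\ \pm l\cdot k\ge0\ \text{ or }\ |l|>2r|k| .
\end{equation}

\smallskip\noindent
\textbf{Step 2.} \emph{The real vectors generate $\Z^d$ and meet every coset $k+2\Z^d$ with $k\in\K$.} If $d=2$, every nonzero $k\in\K$ is real. Let $d=3$. We use the following observation. If $l\ne0$ and $\Sat_l\ne\{0\}$ is invariant under a real symmetric map of the plane $l^\perp$ that is not scalar, then $\Sat_l$ contains one of its real eigenvectors, so $l$ is real.

Take $k\in\K\setminus\{0\}$, $b\in\UU_k\setminus\{0\}$ and $h=\re(b\,\ee^{ik\cdot x})$. The matrix $\Sigma=\int|h|^{r-3}h\otimes h$ is nonzero, nonnegative and annihilates $k$. Let $s_1\ge s_2\ge s_3=0$ be its eigenvalues, with orthonormal eigenvectors $b_1,b_2,b_3$. Choose $l\in\K$ with $l\cdot b_2\ne0$. By \eqref{shift} with $j=0$, the space $\Sat_l$ is invariant under $\pi_l\Sigma$. Suppose that this map is scalar on $l^\perp$. By interlacing the scalar is $s_2$, so
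\[
(s_1-s_2)(v\cdot b_1)^2-s_2(v\cdot b_3)^2=0\qquad\text{for all real } v\in l^\perp .
\]
But $v\cdot b_1$ and $v\cdot b_3$ are coordinates on $l^\perp$, so $\Sigma=0$, a contradiction. Hence $l$ is real. Let $\nu$ be a polarization of $l$.

If $k\in\K\setminus\{0\}$ is not parallel to $\nu$, then $\pi_kM_\nu$ is not scalar on $k^\perp$, and $k$ is real by \eqref{moves}. If $k$ is parallel to $\nu$, then $k\cdot l=0$ and \eqref{dim} gives $\Sat_{k+2l}\ne\{0\}$. As $k+2l$ is not parallel to $\nu$, it is real. Thus the real vectors generate $\Z^d$.

It remains, in both dimensions, to treat $k=0\in\K$. Then $\Sat_0$ contains a real vector $b\ne0$. Choose a real wave vector $l$ that is not parallel to $b$, with polarization $\nu$. The vector $\pi_{2l}M_\nu b\in\Sat_{2l}$ is real and nonzero, so $2l$ is real.

\smallskip\noindent
\textbf{Step 3.} \emph{High frequencies.} Let $\mathcal Z$ be the union of those cosets of $2\Z^d$ in which $\Sat_l=l^\perp$ for all but finitely many $l$. We show that $\K\subset\mathcal Z$.

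Write each $e_i$ as a finite sum of real vectors and their negatives. Applying \eqref{dim} in both directions gives $\dim\Sat_{l+2e_i}=\dim\Sat_l$ for large $|l|$. The part of a coset outside a large cube is connected by the steps $\pm2e_i$. So on each coset $\dim\Sat_l$ takes a constant value $n_0$ outside a finite set. If the coset meets $\K$, it contains a real vector $k$, and \eqref{dim} gives $\Sat_{(2n+1)k}\ne\{0\}$ for all $n\ge0$. Hence $n_0\ge1$, which settles the case $d=2$.

If $d=3$, there are two non-parallel polarizations $\nu,\nu'$, because the real vectors do not lie in a plane. The polynomial
\[
\det(l,\nu,\nu')\,\big(|l|^2\,\nu\cdot\nu'-(l\cdot\nu)(l\cdot\nu')\big)
\]
is not identically zero, so it is nonzero at infinitely many $l$ in the coset. For such $l$, the vectors $\pi_l\nu$ and $\pi_l\nu'$ are neither parallel nor orthogonal. The maps $\pi_lM_\nu$ and $\pi_lM_{\nu'}$ then have no common invariant line in $l^\perp$, and \eqref{moves} forces $n_0=2$.

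\smallskip\noindent
\textbf{Step 4.} \emph{Return to low frequencies.} Let $k,k'\in\mathcal Z$. Apply Lemma \ref{lem:osc}(i) with $\psi=\ee^{ik\cdot x}+\ee^{ik'\cdot x}$, $\nu=e_i$ and $k_n\in2\Z^d$. For large $n$ we have $h_n\in\Sat$, and $DF(h_n)\rightharpoonup c|\psi|^{r-1}M_{e_i}$ with $c=c(r)>0$. Property \eqref{shift} passes to weak limits and sums, so it holds for $M=|\psi|^{r-1}\I$. The Fourier coefficient of $|\psi|^{r-1}=(2+2\cos((k-k')\cdot x))^{(r-1)/2}$ at $k-k'$ is positive. Thus
\[
\pi_m\Sat_l\subset\Sat_m\qquad\text{whenever } m-l\in\mathcal Z-\mathcal Z .
\]
If $m\in\mathcal Z+\mathcal Z-\mathcal Z$, this applies to all $l$ in some coset contained in $\mathcal Z$. Take two large non-parallel vectors $l,l'$ of that coset. Then $\Sat_l+\Sat_{l'}=\CC^d$, so $\Sat_m=m^\perp$.

The set $\mathcal Z+\mathcal Z-\mathcal Z$ is a union of cosets and contains $\mathcal Z$, so it equals $\mathcal Z$. Hence $\Sat_m=m^\perp$ for all $m\in\mathcal Z$, and $\mathcal Z$ is a coset of the subgroup $\Lambda=\mathcal Z-\mathcal Z\supset2\Z^d$. Finally, $\Lambda\cup\mathcal Z$ is a subgroup containing $\K$, so it is $\Z^d$. Either $\mathcal Z=\Z^d$, or $\Lambda$ has index two and $\mathcal Z$ is its complement.
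\end{proof}

\subsection{Control of the even part}
In this subsection we assume that $\Sat\supset\HH_-$. For $w\in\HH_+\cap\DA$, a smooth even real function $\eta$ and a unit vector $\nu$, define
\[
\Gamma_{\eta,\nu}(w)=\mu\A w+\alpha w+\B(w)+\PP\Big[\frac12\dv(\eta^2\nu\otimes\nu)+\frac1{2\pi}\int_0^{2\pi}G(w+\eta\nu\cos\theta)\dd\theta\Big].
\]
We claim that
\begin{equation}\label{avg}
-\Gamma_{\eta,\nu}(w)\in\mathcal F(w).
\end{equation}
To see this, use Lemma \ref{lem:osc}(i) with $\psi=\eta$ and $k_n\notin\Lambda$, so that $h_n\in\HH_-\subset\Sat$. We have
\begin{equation}\label{sym}
\frac{\Gamma(w+h)+\Gamma(w-h)}2=\mu\A w+\alpha w+\B(w)+\B(h)+\PP\,\frac{G(w+h)+G(w-h)}2 .
\end{equation}
The sequence $\B(h_n)=\PP\dv(h_n\otimes h_n)$ is bounded in $\HH$, and $h_n\otimes h_n\rightharpoonup\frac12\eta^2\nu\otimes\nu$. So \eqref{sym} with $h=h_n$ converges weakly in $\HH$ to $\Gamma_{\eta,\nu}(w)$, which proves \eqref{avg}.

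For an even continuous field $M$ of symmetric nonnegative matrices, let $T_Mw=\PP(Mw)$. This is a bounded nonnegative self-adjoint operator on $\HH_+$.

\begin{lemma}[Anisotropic drag]\label{lem:drag}
For every such $M$, we have $w\lead\ee^{-sT_M}w$ for all $w\in\HH_+$ and $s\ge0$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of those $M$ for which the conclusion holds. The relation $\lead$ is closed and transitive. Hence $\mathcal M$ is closed under uniform limits and, by the Lie product formula, it is a convex cone.

\smallskip\noindent
\textbf{Step 1.} \emph{Scalar drag.} Let $m>0$ be smooth and even, let $\eta=m^{1/(r-1)}$, and let $w\in\HH_+\cap\DA$. By \eqref{avg},
\[
v_\lambda=-\frac1d\sum_{i=1}^d\Gamma_{\lambda\eta,e_i}(w)\in\mathcal F(w).
\]
The terms $\dv(\eta^2e_i\otimes e_i)$ add up to $\nabla\eta^2$, which $\PP$ annihilates. Since $G(-a)=-G(a)$, the function $G(\lambda\eta e_i\cos\theta)$ has mean zero in $\theta$. Moreover $\lambda^{1-r}(G(\lambda a+b)-G(\lambda a))\to\beta DF(a)b$ locally uniformly in $(a,b)$. It follows that $\lambda^{1-r}v_\lambda\to-c\,\PP(mw)$ in $\HH$, with $c>0$. By Lemma \ref{lem:relax}(ii), $\rho_w(-T_{m\I}w)=0$.

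The operator $T_{m\I}$ is bounded on $\HH_+\cap\DA$, so Lemma \ref{lem:relax}(i) applies to the path $\ee^{-sT_{m\I}}w$. By density, $m\I\in\mathcal M$. Taking uniform limits, the same holds for every continuous even $m\ge0$.

\smallskip\noindent
\textbf{Step 2.} \emph{Thin layers.} Let $m\ge0$ be continuous and even, let $\xi\in2\Z^d\setminus\{0\}$, and put $\nu=\xi/|\xi|$. We show that $M=m\,\nu\otimes\nu\in\mathcal M$.

Given $\delta>0$, choose a smooth $2\pi$-periodic function $\chi$ with mean zero and mean square at most $\delta^2$, which equals $1$ on some interval. Choose a smooth periodic $\omega\ge0$ of mean one, supported in $\{\chi=1\}$. For $w\in\HH_+$ put
\[
m_n=m\,\omega(n\xi\cdot x),\qquad w_n=w-\PP[\chi(n\xi\cdot x)\pi_\xi w]\in\HH_+ .
\]
By Lemma \ref{lem:osc}(ii), $w_n=w-\chi(n\xi\cdot x)\pi_\xi w+o(1)$ in $L^2$. Hence $\limsup_n\|w_n-w\|\le\delta\|w\|$. The functions $m_n$ are bounded uniformly in $n$, and $\omega\chi=\omega$, so
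\[
m_nw_n=\omega(n\xi\cdot x)Mw+o(1)\quad\text{in }L^2 .
\]
Since $\pi_\xi Mw=0$, Lemma \ref{lem:osc}(ii) applied to $\omega-1$ gives $\PP(m_nw_n)\to T_Mw$.

Let $\delta\to0$ and take a diagonal sequence. We obtain scalar drag operators $T_j$ as in Step 1 with the following property: for each $w$ in a countable dense subset of $\HH_+$ there are $w^j\to w$ with $T_jw^j\to T_Mw$. The resolvents $(\I+T_j)^{-1}$ are contractions, so
\[
\|(\I+T_j)^{-1}(\I+T_M)w-w^j\|\le\|(\I+T_M)w-(\I+T_j)w^j\|\to0 .
\]
Thus $(\I+T_j)^{-1}\to(\I+T_M)^{-1}$ strongly. As $\ee^{-s\lambda}$ is a continuous function of $(1+\lambda)^{-1}\in[0,1]$, it follows that $\ee^{-sT_j}\to\ee^{-sT_M}$ strongly. Hence $M\in\mathcal M$.

\smallskip\noindent
\textbf{Step 3.} \emph{General coefficients.} Rational directions are dense in the sphere. By an even partition of unity, every $M$ in the statement is a uniform limit of finite sums of the fields in Step 2.
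\end{proof}

\begin{corollary}\label{cor:path}
Let $w\in C^1([0,1];\HH_+)$. Suppose that for each $t$ the field $w(t)$ is continuous and $w'(t)=\PP g_t$, where $g_t$ is continuous, even, and satisfies $g_t\cdot w(t)<0$ everywhere on $\T^d$. Then $w(0)\lead w(1)$.
\end{corollary}

\begin{proof}
Fix $t$ and put $M=g_t\otimes g_t/|g_t\cdot w(t)|$. Then $w'(t)=-T_Mw(t)$, so $\rho_{w(t)}(w'(t))=0$ by Lemma \ref{lem:drag}. Now apply Lemma \ref{lem:relax}(i).
\end{proof}

Let $\XX$ be the space of fields in $\HH$ that depend only on $x_1$ and have period $\pi$. It contains the constants, and it lies in $\HH_+$ because $2\Z^d\subset\Lambda$. The first component $w_1$ of any $w\in\XX$ is constant.

\begin{lemma}[Rearrangement without loss]\label{lem:shear}
If $v,z\in\XX$ and $\|z\|\le\|v\|$, then $v\lead z$.
\end{lemma}

\begin{proof}
Suppose first that $v$ and $z$ are smooth, $v_1z_1>0$ and $\|z\|<\|v\|$. Along the path
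\[
w(t)=\big((1-t)\|v\|+t\|z\|\big)\frac{(1-t)v+tz}{\|(1-t)v+tz\|}
\]
we have $w_1\ne0$ and $(w',w)<0$. Put
\[
g=w'-\frac{w'\cdot w-(w',w)}{w_1}\,e_1 .
\]
The numerator is a function of $x_1$ with mean zero, so the last term is a gradient and $\PP g=w'$. Also $g\cdot w=(w',w)<0$ at every point. Corollary \ref{cor:path} gives $v\lead z$. By closedness, the conclusion holds whenever $v_1z_1\ge0$ and $\|z\|\le\|v\|$. In general we have $v\lead\|v\|e_2\lead z$.
\end{proof}

\begin{lemma}[Energy supply]\label{lem:pump}
We have $0\lead z$ for every $z\in\XX$.
\end{lemma}

\begin{proof}
Fix $R>0$ and $\nu=(e_1+e_2)/\sqrt2$. Let $U$ and $\eta$ be smooth $\pi$-periodic functions of $x_1$, and put $w=Ue_2$ and $v=-\Gamma_{\eta,\nu}(w)$. Then $v\in\XX\cap\mathcal F(w)$. Subtracting $G(\eta\nu\cos\theta)$, which has mean zero in $\theta$, we see that the averaged damping in $\Gamma_{\eta,\nu}(w)$ is bounded pointwise by $C(1+|U|^{r-1}+|\eta|^{r-1})|U|$. An integration by parts then gives
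\begin{equation}\label{power}
(v,w)\ge\int\Big[\frac14\eta^2\partial_1U-\mu(\partial_1U)^2-C\big(1+|U|^{r-1}+|\eta|^{r-1}\big)U^2\Big].
\end{equation}

Choose smooth $\pi$-periodic functions $U_0$ and $\varphi\ge0$ with disjoint supports, such that $\|U_0\|=R$ and $\varphi\not\equiv0$. For large $n$ take
\[
U=c_nU_0+\frac1n\varphi\sin(2nx_1),\qquad \eta=\lambda\varphi\cos^2(nx_1),
\]
where $c_n\to1$ is chosen so that $\|U\|=R$. The mean of $\cos^4\theta\cos2\theta$ is $1/4$. Hence, for fixed $\lambda$ and $n\to\infty$,
\[
\int\eta^2\partial_1U\to\frac{\lambda^2}2\int\varphi^3,\qquad \int|\eta|^{r-1}U^2\to0 .
\]
The other terms in \eqref{power} are bounded independently of $n$ and $\lambda$. Given $N>0$, we can therefore choose $\lambda$ and then $n$ so that $(v,w)\ge NR$.

With this choice, $\|w+tv\|\ge R+Nt$ for $t>0$. Lemma \ref{lem:shear} gives $Re_2\lead w$ and $w+tv\lead(R+Nt)e_2$. By Lemma \ref{lem:relax}(ii),
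\[
N\rho_{Re_2}(e_2)\le\rho_w(v)\le1 .
\]
So $\rho_{Re_2}(e_2)=0$ for every $R>0$, and Lemma \ref{lem:relax}(i) gives $Re_2\lead R'e_2$ for $0<R<R'$. Let $R\to0$, take $R'\ge\|z\|$, and apply Lemma \ref{lem:shear} once more.
\end{proof}

\begin{lemma}[Reaching the target]\label{lem:target}
We have $0\lead z$ for every $z\in\HH_+$.
\end{lemma}

\begin{proof}
By density we may assume that $z=b+v$, where $v\in\HH_+$ is a trigonometric polynomial of mean zero, and $b\ne0$ is a constant with $b\cdot k\ne0$ for every frequency $k$ of $v$. Let $M=\nu\otimes\nu$ with $\nu=b/|b|$. Then $T_Mb=b$. On each frequency $k$ of $v$, the operator $T_M$ acts by $\pi_k\nu\otimes\pi_k\nu$, which has norm less than one. Consequently
\[
\ee^{sT_M}z=\ee^s(b+v_s),\qquad \|v_s\|_\infty\to0\ \text{ as } s\to\infty .
\]
Fix $s$ with $\|v_s\|_\infty\le|b|/10$. The path $w(t)=\ee^s((2-t)b+tv_s)$, $0\le t\le1$, satisfies
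\[
w'\cdot w=\ee^{2s}\big(-(2-t)|b|^2+(2-2t)\,b\cdot v_s+t|v_s|^2\big)<0 .
\]
Lemma \ref{lem:pump}, Corollary \ref{cor:path} and Lemma \ref{lem:drag} give, in this order,
$0\lead2\ee^sb\lead\ee^{sT_M}z\lead z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
\textbf{Step 1.} \emph{Sufficiency.} Suppose that $\K$ generates $\Z^d$. Then
\begin{equation}\label{all}
w\lead z\qquad\text{for all } w,z\in\HH .
\end{equation}
This is clear if $\Sat=\HH$. Otherwise $\Sat\supset\HH_-$ by Proposition \ref{prop:sat}, and $w\lead w_+\lead0\lead z_+\lead z$. The second arrow is Lemma \ref{lem:drag} with $M=\I$ and $s\to\infty$, and the third is Lemma \ref{lem:target}.

Let $\bar y$ solve \eqref{ctrl} with $u=0$, and let $y_1\in\HH$. By \eqref{all} and \eqref{meaning} there are $t_n\to0$ and controls $u_n$ with $\Phi_{t_n}(\bar y(T),u_n)\to y_1$. Use the zero control until time $T-t_n$, followed by $u_n$. By \eqref{stab2}, the resulting solution $y_n$ of \eqref{ctrl} satisfies
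\[
\|y_n(T)-\Phi_{t_n}(\bar y(T),u_n)\|\le\ee^{\kappa t_n}\big(\|\bar y(T-t_n)-\bar y(T)\|+C\|f\|_{L^2(T-t_n,T;\V')}\big)\to0 .
\]
Hence $y_n(T)\to y_1$.

\smallskip\noindent
\textbf{Step 2.} \emph{Necessity.} If $\K$ generates a proper subgroup, there is $a\in\T^d\setminus\{0\}$ with $\ee^{ik\cdot a}=1$ for all $k\in\K$. Then $\tau_a$ fixes every element of $\UU$. Applying \eqref{stab2} to $y$ and $\tau_ay$ gives
\begin{equation}\label{obstruction}
\|y(T)-\tau_ay(T)\|\le\ee^{\kappa T}\big(\|y_0-\tau_ay_0\|+C\|f-\tau_af\|_{L^2(0,T;\V')}\big).
\end{equation}
The right-hand side does not depend on $u$, and $\tau_a\ne\I$ on $\HH$. So the final states lie in a proper closed subset of $\HH$.
\end{proof}

\begin{remark}
Density cannot be improved to exact controllability, even for $\UU=\HH$ and $f=0$. Every solution has $y(t_0)\in\V$ for some $t_0<T$. Since $\|u-\tau_au\|_{\V'}\le|a|\,\|u\|$, estimate \eqref{stab2} on $[t_0,T]$ gives $\|y(T)-\tau_ay(T)\|=O(|a|)$, so $y(T)\in\V$. For a general target in $\HH$, the equality $y(T)=y_1$ asserted in \cite[Lemma 3.3]{GM} must therefore be replaced by an approximation. We have not used that lemma.
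\end{remark}

\section{Irreducibility}\label{sec:irr}

Let $W$ be a cylindrical Wiener process on $\HH$, and let $\Q$ be a symmetric nonnegative trace-class operator on $\HH$. Consider
\begin{equation}\label{spde}
\mathrm{d}X+\Gamma(X)\dd t=f\dd t+\sqrt\Q\dd W,\qquad X(0)=y_0 .
\end{equation}
Irreducibility means that the law of $X(T)$ has support $\HH$ for all $T>0$ and $y_0\in\HH$. We assume only that $\ker\Q$ is translation invariant. This covers all spatially homogeneous trace-class noises and all non-degenerate ones.

\begin{theorem}\label{thm:irr}
Assume \eqref{range}, and let $\UU=(\ker\Q)^\perp$ be translation invariant. Fix $T>0$, $y_0\in\HH$ and $f\in L^2(0,T;\V')$. The law of $X(T)$ has support $\HH$ if and only if $\K(\UU)$ generates $\Z^d$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} \emph{Necessity.} If $\K$ does not generate $\Z^d$, choose $a$ as in \eqref{obstruction}. The noise takes values in $\UU$, so it cancels in the equation for $X-\tau_aX$. Hence $X(T)$ satisfies \eqref{obstruction} almost surely.

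\smallskip\noindent
\textbf{Step 2.} \emph{A short control.} Suppose that $\K$ generates $\Z^d$. Fix $y_1\in\HH$, $\eps>0$, and a point $z$ in the support of the law of $X(T)$. By \eqref{all} and \eqref{meaning} there are $t_n\to0$ and controls $u_n$ with $\Phi_{t_n}(z,u_n)\to y_1$. The range of $\sqrt\Q$ is dense in $\UU$, so by \eqref{stab1} we may assume that $u_n=\sqrt\Q\,v_n$ with $v_n\in L^2(0,t_n;\HH)$. Shift $u_n$ to $[T-t_n,T]$ and extend it by zero. Let $z_n$ solve
\[
z_n'+\Gamma(z_n)=f+u_n\ \text{ on } [T-t_n,T],\qquad z_n(T-t_n)=z .
\]
By \eqref{stab2}, $z_n(T)\to y_1$.

\smallskip\noindent
\textbf{Step 3.} \emph{Comparison.} Let $X_n$ solve \eqref{spde} with $f+u_n$ in place of $f$. Then $X_n=X$ on $[0,T-t_n]$. By the continuity of paths and the choice of $z$, the event
\[
\Omega_n=\{\|X(T-t_n)-z\|<\eps\}
\]
has positive probability for large $n$. It is determined by time $T-t_n$, so It\^o's formula, \eqref{mono} and Gronwall's inequality give
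\[
\mathbb E\big[\|X_n(T)-z_n(T)\|^2\,\big|\,\Omega_n\big]\le\ee^{2\kappa t_n}\big(\eps^2+t_n\Tr\Q\big).
\]
This bound does not involve the size of $u_n$. For large $n$ it implies that $\mathbb P(\|X_n(T)-y_1\|<3\eps)>0$. By the Cameron-Martin theorem and pathwise uniqueness, the laws of $X_n(T)$ and $X(T)$ are equivalent. Therefore $\mathbb P(\|X(T)-y_1\|<3\eps)>0$.
\end{proof}

\section{Obstructions for odd forcing}\label{sec:lower}

Let $P_N$ be the projection of $\HH$ onto the modes $|k|\le N$. The Galerkin approximation of \eqref{ctrl} is the system
\begin{equation}\label{gal}
y'+P_N\Gamma(y)=P_Nf+P_Nu,\qquad y(0)=P_Ny_0,
\end{equation}
in $P_N\HH$. That of \eqref{spde} has $P_N\sqrt\Q\dd W$ in place of $P_Nu\dd t$.

\begin{theorem}\label{thm:lower}
Assume \eqref{range}, and let $\UU\subset\HH_-$ for some subgroup of index two.
\begin{enumerate}
\item[(i)] For every $N$ there is $R_N$ such that, for every control, the solution of \eqref{gal} satisfies
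\[
\|y_+(T)\|\le\max\{R_N,\|y_0\|\}+\int_0^T\|P_Nf\|\dd t .
\]
The same bound holds almost surely for the stochastic Galerkin system when $(\ker\Q)^\perp=\UU$. In particular, no Galerkin approximation is approximately controllable or irreducible in $P_N\HH$.
\item[(ii)] For every $T>0$ there is $C>0$ such that every solution of the full system \eqref{ctrl} with $y_0=0$ and $f=0$ satisfies
\[
\|y_+(T)\|^{\,r+1+\frac{r(r-3)}2}\le C\Big(1+\int_0^T\|u\|^2\dd t\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \emph{Energy of the even part.} Let $y$ solve \eqref{gal}, and write $w=y_+$ and $h=y_-$. The control, or the noise, does not appear in the equation for $w$. Since $\tau_{a_*}y=w-h$, the even part of $\Gamma(y)$ is given by \eqref{sym}. Test it with $w$, and apply \eqref{pointwise} with $a=h+w$ and $b=h-w$. Here $\sigma\ge\max\{|h|,|w|\}^{r-1}$ and $|h|^{r-1}\ge|h|^2-1$. By Young's inequality,
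\begin{equation}\label{even}
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+\mu\|\nabla w\|^2+c\int|h|^2|w|^2+c\|w\|^{r+1}\le C+\int|h|^2|\nabla w|+(P_Nf,w),
\end{equation}
with $c,C>0$ independent of $N$.

\smallskip\noindent
\textbf{Step 2.} \emph{Proof of} (i). A product of nonzero trigonometric polynomials is nonzero. By compactness of the unit sphere of $P_N\HH$, there are $c_N,C_N>0$ with
\[
\int|h|^2|w|^2\ge c_N\|h\|^2\|w\|^2,\qquad \int|h|^2|\nabla w|\le C_N\|h\|^2\|w\| .
\]
So there is $R_N>0$ such that \eqref{even} gives $\frac{\mathrm d}{\mathrm dt}\|w\|\le\|P_Nf\|$ whenever $\|w\|\ge R_N$. This proves the bound. Since $P_N\HH\cap\HH_+$ contains all constants, the bound excludes a nonempty open subset of $P_N\HH$.

\smallskip\noindent
\textbf{Step 3.} \emph{A priori estimates.} Now let $y_0=0$, $f=0$ and $J=1+\int_0^T\|u\|^2\dd t$. By weak convergence, it suffices to prove (ii) for \eqref{gal} with a constant independent of $N$. Apply \eqref{mono} and Gronwall's inequality to $y$ and $\tau_{se_i}y$, using $\|u-\tau_{se_i}u\|_{\V'}\le|s|\,\|u\|$. Dividing by $s^2$ and letting $s\to0$ gives
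\[
\int_0^T\!\!\int\big(1+|y|^{r-1}\big)|\nabla y|^2\dd t\le CJ,\qquad\text{and hence}\qquad \int_0^T\|\B(y)\|^2\dd t\le CJ .
\]
The operator $\Gamma-\B$ is the gradient of the functional
\[
\int\Big(\frac\mu2|\nabla y|^2+\frac\alpha2|y|^2+\frac\beta{r+1}|y|^{r+1}+\frac\gamma{q+1}|y|^{q+1}\Big),
\]
which is bounded below. Testing \eqref{gal} with $y'$ therefore yields $\int_0^T\|y'\|^2\dd t\le CJ$.

Put $Y=\|y\|_{L^{r+1}}$. Testing \eqref{gal} with $y$ gives $\frac\beta2Y^{r+1}\le C+(\|u\|+\|y'\|)Y$. Thus $Y^r\le C(1+\|u\|+\|y'\|)$, and
\begin{equation}\label{Y}
\int_0^TY^{2r}\dd t\le CJ .
\end{equation}

\smallskip\noindent
\textbf{Step 4.} \emph{Proof of} (ii). Since $\|h\|_{L^4}\le\|y\|_{L^4}\le Y$, we have $\int|h|^2|\nabla w|\le\mu\|\nabla w\|^2+Y^4/(4\mu)$. So \eqref{even} implies
\[
\frac{\mathrm d}{\mathrm dt}\|w\|^2+2c\|w\|^{r+1}\le C(1+Y^4).
\]
Multiply by $\|w\|^s$, where $s=(r+1)(r-2)/2$, and use Young's inequality with exponents $r/2$ and $r/(r-2)$. Because $sr/(r-2)=s+r+1$, we obtain
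\[
\frac{\mathrm d}{\mathrm dt}\|w\|^{s+2}\le C(1+Y^{2r}).
\]
By \eqref{Y}, $\|w(T)\|^{s+2}\le CJ$. This is the claim, since $s+2=r+1+r(r-3)/2$.
\end{proof}

\begin{remark}
Let $v\in\HH_+$ be smooth and nonzero, and let $R$ be large. With $\UU=\HH$, one reaches $Rv$ from rest by following the straight segment during the last $R^{1-r}$ units of time. The control has size $O(R^r)$, so the cost $\int_0^T\|u\|^2\dd t$ is $O(R^{r+1})$. With odd controls, coming within $R\|v\|/2$ of the same target costs at least $cR^{r+1+r(r-3)/2}$. For $r>3$, odd forcing with generating wave vectors thus preserves approximate controllability but strictly raises the exponent of the cost. We do not know whether the exponent in Theorem \ref{thm:lower}(ii) is optimal.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS1} A. A. Agrachev and A. V. Sarychev, Navier-Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.}, \textbf{7} (2005), 108--152.

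\bibitem{AS2} A. A. Agrachev and A. V. Sarychev, Controllability of 2D Euler and Navier-Stokes equations by degenerate forcing, \emph{Comm. Math. Phys.}, \textbf{265} (2006), 673--697.

\bibitem{BDP1} R. Buffe, A. Duca and H. Parada, Saturation on compact manifolds via Stone-Weierstrass type theorem, and forced nonlinear PDEs, arXiv:2610.29914.

\bibitem{BDP2} R. Buffe, A. Duca and H. Parada, Global approximate controllability for the Navier-Stokes equations with finite-dimensional localized forces, arXiv:2612.24546.

\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi Jr., The Euler equations as a differential inclusion, \emph{Ann. of Math.}, \textbf{170} (2009), 1417--1436.

\bibitem{GM} S. Gautam and M. T. Mohan, Approximate controllability and irreducibility of the transition semigroup associated with convective Brinkman-Forchheimer extended Darcy equations, arXiv:2402.19363.

\bibitem{GHM} N. E. Glatt-Holtz, D. P. Herzog and J. C. Mattingly, Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations, \emph{Ann. PDE}, \textbf{4} (2018), Paper No. 16.

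\bibitem{HM} M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier-Stokes equations with degenerate stochastic forcing, \emph{Ann. of Math.}, \textbf{164} (2006), 993--1032.

\bibitem{HR} K. W. Hajduk and J. C. Robinson, Energy equality for the 3D critical convective Brinkman-Forchheimer equations, \emph{J. Differential Equations}, \textbf{263} (2017), 7141--7161.

\bibitem{JK} V. Jurdjevic and I. Kupka, Polynomial control systems, \emph{Math. Ann.}, \textbf{272} (1985), 361--368.

\bibitem{KM} K. Kinra and M. T. Mohan, Wong-Zakai approximation and support theorem for 2D and 3D stochastic convective Brinkman-Forchheimer equations, arXiv:2202.11369.

\bibitem{LL} R. Liu and K. Lu, Spectral gap for the three-dimensional damped cubic wave equation with degenerate noise, arXiv:2608.28459.

\bibitem{MTT} P. A. Markowich, E. S. Titi and S. Trabelsi, Continuous data assimilation for the three-dimensional Brinkman-Forchheimer-extended Darcy model, \emph{Nonlinearity}, \textbf{29} (2016), 1292--1328.

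\bibitem{M1} M. T. Mohan, Stochastic convective Brinkman-Forchheimer equations, arXiv:2007.09376.

\bibitem{M2} M. T. Mohan, Asymptotic log-Harnack inequality for the stochastic convective Brinkman-Forchheimer equations with degenerate noise, arXiv:2008.00955.

\bibitem{N1} V. Nersesyan, Approximate controllability of Lagrangian trajectories of the 3D Navier-Stokes system by a finite-dimensional force, \emph{Nonlinearity}, \textbf{28} (2015), 825--848.

\bibitem{N2} V. Nersesyan, Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension, \emph{Math. Control Relat. Fields}, \textbf{11} (2021), 237--251.

\bibitem{RZ} M. R\"ockner and X. Zhang, Stochastic tamed 3D Navier-Stokes equations: existence, uniqueness and ergodicity, \emph{Probab. Theory Related Fields}, \textbf{145} (2009), 211--267.

\bibitem{Ro} M. Romito, Ergodicity of the finite dimensional approximation of the 3D Navier-Stokes equations forced by a degenerate noise, \emph{J. Stat. Phys.}, \textbf{114} (2004), 155--177.

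\bibitem{Sh} A. Shirikyan, Approximate controllability of three-dimensional Navier-Stokes equations, \emph{Comm. Math. Phys.}, \textbf{266} (2006), 123--151.

\bibitem{Ta} L. Tartar, \emph{The General Theory of Homogenization: A Personalized Introduction}, Springer, Berlin, 2009.

\end{thebibliography}
\end{document}
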